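# The Synaptic Cost of Robust Storage Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative memories are commonly held to store a number of patterns proportional to their number of synapses. We show that this fails in high-capacity networks that correct a constant fraction of errors, and we find the law that replaces it. For a given synaptic budget, we determine the best one-step robust capacity of a higher-order Hopfield network, over all skeletons and all choices of real weights, up to a factor polynomial in the number $N$ of neurons. Hebb's rule on a complete uniform hypergraph attains the optimum. The obstruction extends to every fixed feature map: with $D=\binom Nk$ features per neuron, $\log N\ll k\ll N$, and $\theta N/2$ errors, the best capacity is $D(1-\theta)^{(2+o(1))k}$. The main tool is a version of Cover's theorem for clouds of points, which requires no margin and no bound on the weights.

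## 1 Introduction

Many-body interactions raise the capacity of Hopfield networks from linear to polynomial [19, 16] and even exponential [8]. Dohmatob [9] organized such models around a *skeleton*, the collection of sets of neurons that are allowed to interact. That paper proves lower bounds on capacity for Hebbian weights, compares architectures by capacity per connection, and leaves upper bounds open.

This raises a design problem: given a budget of synapses, which skeleton and which learning rule store the most patterns robustly? Without noise, counting settles the matter, since $D$ synapses per neuron store order $D$ patterns [7, 25]. With noise, the lower bound of [9, Theorem D.1] loses a factor $(1-\theta)^{2k}$, where $k$ is the degree of the local fields. This factor is superpolynomially small once $k\gg\log N$. Counting arguments do not detect it, so one might hope to remove it with better weights or a better skeleton. We prove that this is impossible. Our contributions are the following.

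- *An Upper Bound for Every Skeleton.* Whatever the weights, robust capacity is bounded by the top eigenvalue of an explicit matrix, up to a polynomial factor (Theorem 3.2). This follows from a general inequality on linear separability (Theorem 3.1).
- *The Optimal Tradeoff.* We determine the best capacity over all skeletons of a given size and all learning rules (Theorem 3.3). Its exponent lies strictly below both the counting bound and the sphere-packing bound.
- *Arbitrary Features.* No fixed hidden representation removes the loss, and at subexponential sizes none improves its leading exponent (Theorem 3.4). This covers Kanerva's memory and random expansion layers.

Earlier work is discussed in Appendix A. All proofs are in Appendices B to E.

## 2 Abstract Hopfield Networks with Learned Weights

The memories $x^{(1)},\dots,x^{(M)}$ are iid uniform in $\{\pm1\}^N$, with $M\le 2^N$. Logarithms are natural, and w.h.p. means with probability $1-o(1)$ as $N\to\infty$. The constants $C,c>0$ depend only on parameters declared fixed, and may change from line to line.

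**Skeleton and Update Rule.** Following [9], a skeleton $\mathfrak S$ is a collection of subsets of $[N]$. It is chosen before the memories are drawn. Write $y_s:=\prod_{i\in s}y_i$, $\partial_n\mathfrak S:=\{\sigma\setminus\{n\}: n\in\sigma\in\mathfrak S\}$ and $d(n):=|\partial_n\mathfrak S|$. The update rule is
$$T_n(y)=\operatorname{sign}\Big(\sum_{s\in\partial_n\mathfrak S}w_{n,s}\,y_s\Big),\qquad \operatorname{sign}(0):=0. \tag{1}$$
The networks of [9] use *Hebb's rule* $w_{n,s}=\sum_\mu x^{(\mu)}_nx^{(\mu)}_s$. Here the weights may be any real numbers, symmetric or not, and may depend on the memories in any way.

**Fixed-Feature Memories.** More generally, fix maps $\phi_n:\{\pm1\}^N\to\mathbb R^D$ before drawing the memories, and let $T_n(y)=\operatorname{sign}(w_n\cdot\phi_n(y))$ with arbitrary weights $w_n$.

**Cues.** Fix $\theta\in(0,1)$, put $a:=1-\theta$, and fix $b\in(0,a)$.

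**Definition 2.1.** *A cue for $x^{(\mu)}$ is a pattern $y$ with $x^{(\mu)}\cdot y\ge aN$, that is, with at most $\theta N/2$ errors. It is clear if $|x^{(\mu')}\cdot y|\le bN$ for all $\mu'\neq\mu$. Given the memories, draw $\mu$ uniformly and then a cue $y$ for $x^{(\mu)}$ uniformly. The failure rates of $T$ are*
$$\operatorname{fail}(T):=\mathbb P\big(T(y)\ne x^{(\mu)}\big),\qquad \operatorname{fail}_b(T):=\mathbb P\big(y\text{ is clear and }T(y)\ne x^{(\mu)}\big).$$

The condition $\operatorname{fail}=0$ is the classical requirement that each memory attract a whole Hamming ball in one step. The condition $\operatorname{fail}_b=0$ remains meaningful when the balls overlap. Let $h$ be the binary entropy and $I(m):=\log2-h(\frac{1-m}2)$. The expected fraction of cues that are not clear is at most $2Me^{-NI(b)}$. Taking $b$ close to $a$, almost all cues are therefore clear at any rate below the sphere-packing rate $I(a)$.

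**Comparison to [9].** The noise in [9] overwrites $\theta N$ coordinates and so creates about $\theta N/2$ errors, which explains our normalization. That paper tolerates any vanishing failure probability. Our upper bounds exclude failure rates below $N^{-6}/D$, so they concern a more demanding notion of retrieval.

## 3 Analysis of Storage Capacity

### 3.1 A Generic Upper Bound

Let $U_1,\dots,U_M$ be finite families of vectors in $\mathbb R^D$, called clouds. A labelling $\epsilon\in\{\pm1\}^M$ is *separable* if some $w\neq0$ satisfies $\epsilon_\mu\, w\cdot v\ge0$ for all $\mu$ and all $v\in U_\mu$.

**Theorem 3.1.** *Let $B_\mu:=\sum_{v\in U_\mu}vv^\top$. Suppose that $B:=\sum_\mu B_\mu$ is invertible and $B_\mu\preceq\lambda B$ for all $\mu$. Then a uniformly random labelling is separable with probability at most $2De^{-1/(2\lambda)}$.*

For single points spread evenly in $\mathbb R^D$ we have $\lambda=D/M$, which gives Cover's threshold up to a logarithm. A cloud that extends in many directions has a much smaller $\lambda$. For us, the clouds will be the feature vectors of the cues.

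**Theorem 3.2.** *Let $\lambda_n(\mathfrak S)$ be the largest eigenvalue of the matrix $(a^{|s\triangle s'|})_{s,s'\in\partial_n\mathfrak S}$. If $M\ge N^C\lambda_n(\mathfrak S)$ for some neuron $n$ with $d(n)\geq 1$, then w.h.p. every choice of weights in (1) has $\operatorname{fail}\ge N^{-6}/d(n)$.*

For example, for the product-of-sums skeleton of [9] with $k$ groups of size $N_1$, the matrix is a tensor power and $\lambda_n=(1+(N_1-1)a^2)^{k-1}$.

### 3.2 The Optimal Skeleton and Learning Rule

Let $\rho\in(0,\frac12)$ and $m\in[0,1)$. If $m\le2\sqrt{\rho(1-\rho)}$, set $\Gamma(\rho,m):=I(m)$. Otherwise let $t$ be the smaller root of
$$(1-\rho)t^2-mt+\rho=0, \tag{2}$$
and set
$$\Gamma(\rho,m):=(1+m)\log(1+t)+(1-m)\log(1-t)-2\rho\log t-h(\rho). \tag{3}$$
Put $\rho_*:=(1-\sqrt{1-a^2})/2$. On $(0,\rho_*)$, the function $\Gamma(\cdot,a)$ increases continuously from $0$ to $I(a)$, and (see Appendix D.1)
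$$\Gamma(\rho,a)<\min\{h(\rho),I(a)\},\qquad \Gamma(\rho,a)=h(\rho)-2\rho\log(1/a)+O(\rho^2). \tag{4}$$
The following is our main result.

**Theorem 3.3.** *Fix $\rho_1<\rho_*$, and let $k$ be an integer with $\log N\ll k\le\rho_1N$. Put $\rho:=k/N$, $D:=\binom Nk$ and $M_*:=e^{N\Gamma(\rho,a)}$.*

*(A) Let $\mathfrak S$ be any skeleton with $d(n)\le D$ for some neuron $n$. If $M\ge N^CM_*$, then w.h.p. every choice of weights has $\operatorname{fail}\ge N^{-6}/D$. If also $M\le e^{NI(b)}/N$, the same holds for $\operatorname{fail}_b$.*

*(B) Let $\mathfrak S=\binom{[N]}{k+1}$, for which $d(n)\le D$ for all $n$. If $M\le N^{-C}M_*$, then w.h.p. Hebb's rule has $\operatorname{fail}_b=0$.*

**Corollary 3.1.** *Fix $R\in(0,I(a))$, let $M=\lfloor e^{RN}\rfloor$, and define $\rho\in(0,\rho_*)$ by $\Gamma(\rho,a)=R$.*

*(A) If $I(b)>R$, the smallest skeleton that w.h.p. admits weights with $\operatorname{fail}_b=0$ has size $e^{(h(\rho)+o(1))N}$.*

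*(B) Suppose $\theta<\frac12$. If $R<\frac12I(1-2\theta)$, the same formula holds for the requirement $\operatorname{fail}=0$. If $R>\frac12I(1-2\theta)$, then w.h.p. no map $T$ has $\operatorname{fail}=0$.*

### 3.3 An Upper Bound for Arbitrary Features

**Theorem 3.4.** *Consider any fixed-feature memory with $D=\binom Nk$ features per neuron, $k\ge1$. In each of the following cases, w.h.p. every choice of weights has $\operatorname{fail}\ge N^{-6}/D$.*

*(A) $k\le\rho_*N$ and $M\ge N^CDa^{k}$.*

*(B) $k\le\rho_0N$ and $M\ge N^CDa^{(2-\varepsilon)k}$, where $\varepsilon\in(0,1)$ is fixed and $\rho_0=\rho_0(\theta,\varepsilon)>0$.*

Part (B) is sharp. Let $\log N\ll k\ll N$. By (4), the network of Theorem 3.3(B) stores $Da^{(2+o(1))k}=e^{o(N)}$ patterns. It can fail only on cues that are not clear, so w.h.p. $\operatorname{fail}\le e^{-cN}\ll N^{-6}/D$. If $\theta<\frac12$, it has $\operatorname{fail}=0$ w.h.p. (Appendix D.5). The best capacity over all feature maps and all learning rules is therefore
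$$D\,(1-\theta)^{(2+o(1))k}. \tag{5}$$

## 4 Consequences for Biological Plausibility

**Capacity per Connection.** By (5), the number of robust memories per plastic weight is superpolynomially small in $N$ once $\log N\ll k\ll N$. For exponentially large skeletons the loss changes the exponent. With 20% errors we have $a=0.6$ and $\rho_*=0.1$. Approaching the sphere-packing limit of about $2^{0.278N}$ patterns then takes about $2^{0.469N}$ synapses, or roughly $M^{1.69}$.

**Where Plasticity Matters.** On an optimal skeleton, replacing the local Hebbian rule by global optimization gains at most a polynomial factor. Making the hidden layer plastic gains much more. The map $y\mapsto\operatorname{sign}\sum_\mu x^{(\mu)}\mathbf 1\{x^{(\mu)}\cdot y\ge aN\}$ retrieves from all clear cues using $O(MN)$ weights. In the range of (5), no fixed expansion layer comes within a polynomial factor of this.

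## 5 Concluding Remarks

We have found the optimal tradeoff between synapses, memories and error correction for abstract Hopfield networks, and shown that the Hebbian signal-to-noise loss is unavoidable for every fixed representation.

Three questions remain open. The first is whether the bounds persist when any $o(1)$ failure rate is allowed. The second is whether they persist under iterated updates. The third is whether $\Gamma$ is also the exact exponent for arbitrary features when $D$ is exponentially large.

# Appendix

## A Related Work

Most results on high-capacity memories analyze a prescribed storage rule [19, 16, 8, 18, 9, 17]. Two classical upper bounds apply to all rules: Cover's count [7, 25] and sphere packing. Kanerva's memory attains the sphere-packing rate when its size is unrestricted [5]. Proportionality between capacity and the number of connections or features is argued in [14, 4, 12]. Our results show that it does not extend to high order under a constant error rate. Table 1 compares the bounds.

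| Upper bound | Architectures | Exponent when $D\approx e^{Nh(\rho)}$ | Attained by skeletons for $0<\rho<\rho_*$? |
|---|---|---|---|
| Counting [7, 25] | Fixed features | $h(\rho)$ | No |
| Sphere packing [5] | All | $I(a)$ | No |
| Theorem 3.3 | All skeletons | $\Gamma(\rho,a)$ | Yes |

*Table 1: Upper bounds on robust capacity that hold for every learning rule.*

The separability of noisy clusters has been studied by statistical mechanics for random expansions and randomly oriented manifolds [1, 6]. Theorem 3.1 gives less precise constants, but holds for arbitrary deterministic clouds. The laws of robustness in [3, 22] concern Lipschitz interpolation. They force an overhead of the order of the input dimension, whereas ours is superpolynomial.

Several ingredients are borrowed. Inequality (6) is the level-one inequality [20]. Lemma D.1 is a form of the hypercube uncertainty principles of [21, 15], and Lemma D.2 is a form of known Krawtchouk asymptotics [13, 15]. We include short proofs of the versions we need. The use of radial isotropic position to handle unrestricted weights is due to Forster [11].

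## B Proof of Theorem 3.1

Discard zero vectors and replace each $v$ by $B^{-1/2}v$. Then $B=\mathrm{Id}$ and $\sum_v|v|^2=D$, where the sum runs over all clouds. Suppose that a fraction $\alpha>0$ of labellings is separable. Choose a unit separator $w_\epsilon$ for each of them, and put $w_\epsilon=0$ for the others. With $\mathbb E$ denoting the average over $\epsilon$, define
$$u_\mu:=\mathbb E[\epsilon_\mu w_\epsilon],\qquad f_v(\epsilon):=\frac{w_\epsilon\cdot v}{|v|}\in[-1,1],\qquad m_v:=\mathbb E|f_v|.$$
We compare $G:=\sum_\mu|u_\mu|^2$ with $S:=\sum_v|v|^2m_v^2$.

For $v\in U_\mu$ we have $\epsilon_\mu f_v=|f_v|$, so $u_\mu\cdot v=|v|m_v$. Hence
$$S=\sum_\mu u_\mu^\top B_\mu u_\mu\le\lambda G.$$
Also $\alpha=\mathbb E|w_\epsilon|^2=\sum_v|v|^2\,\mathbb Ef_v^2\le\sum_v|v|^2m_v\le\sqrt{DS}$, so $S\ge\alpha^2/D$.

Next let $\ell=\sum_\mu c_\mu\epsilon_\mu$ with $\sum_\mu c_\mu^2=1$, and suppose $m_v>0$. Jensen's inequality for the probability density $|f_v|/m_v$ gives, for $\tau>0$,
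$$\exp\big(\tau\,\mathbb E|f_v\ell|/m_v\big)\le \mathbb Ee^{\tau|\ell|}/m_v\le 2e^{\tau^2/2}/m_v .$$
Take $\tau=\sqrt{2\log(2/m_v)}$ and maximize over $\ell$. This yields
$$\sum_\mu\big(\mathbb E[\epsilon_\mu f_v]\big)^2\le m_v^2\log(4/m_v^2), \tag{6}$$
where both sides vanish if $m_v=0$. Multiply (6) by $|v|^2$ and sum over $v$. The left side becomes $\sum_\mu u_\mu^\top Bu_\mu=G$. Since $x\log(4/x)$ is concave, the right side is at most $S\log(4D/S)$. Therefore
$$1/\lambda\le G/S\le\log(4D/S)\le\log(4D^2/\alpha^2),$$
which rearranges to the claim. □

## C Proof of Theorem 3.2: From Clouds to Memories

### C.1 Technical Notations

We examine one neuron, say $n=N$. Let $\Omega:=\{\pm1\}^{N-1}$, and write $x^{(\mu)}=(\xi_\mu,\epsilon_\mu)$ and $\phi(\eta):=\phi_N(\eta,1)$. Let $r:=\lfloor\theta N/2\rfloor$, and let $\nu_\xi$ be uniform on the ball of radius $r-1$ around $\xi$ in $\Omega$.

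If $\eta\sim\nu_{\xi_\mu}$, then $(\eta,1)$ is a cue for $x^{(\mu)}$ whatever the value of $\epsilon_\mu$. Because $\binom Ni\le N\binom{N-1}{i-1}$ for $i\geq1$, such cues make up at least a fraction $1/(N+1)$ of all cues for $x^{(\mu)}$.

Let $\beta_\xi$ be the law of $\xi$ after independent flips with probability $\theta/2$. The ball has at least $N^{-C}e^{Nh(\theta/2)}$ points, each of $\beta_\xi$-mass at least $e^{-Nh(\theta/2)}$. Hence
$$\nu_\xi(\eta)\le N^C2^{-N}e^{NI(a)},\qquad \nu_\xi(\eta)\le N^C\beta_\xi(\eta). \tag{7}$$

For $J\subseteq[M]$, let $W_J:=\{\eta:|\xi_\mu\cdot\eta|>bN-1\text{ for some }\mu\in J\}$. A cue $(\eta,1)$ for $x^{(\mu)}$ is clear whenever $\eta\notin W_{[M]\setminus\{\mu\}}$.

We use the matrix Chernoff bounds [23, Theorem 5.1.1]. Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices of operator norm at most $L$, with $y_-\mathrm{Id}\preceq\mathbb EY\preceq y_+\mathrm{Id}$. Then
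$$\mathbb P\big(\lambda_{\min}(Y)\le \tfrac{y_-}2\big)\le De^{-y_-/(8L)},\quad \mathbb P\big(\|Y\|\ge6y_+\big)\le D2^{-6y_+/L},\quad \mathbb E\|Y\|\le2y_++L\log D. \tag{8}$$
In all applications, $D\le2^N$.

### C.2 A Sufficient Condition for Failure

**Proposition C.1.** *Let $\psi(\eta)=c(\eta)P\phi(\eta)$, with $c(\eta)\ge0$ and $P$ invertible, and let $g:\Omega\to[0,1]$. Both are independent of the memories. Put $A_\xi:=g(\xi)\,\mathbb E_{\nu_\xi}[\psi\psi^\top]$ and suppose that*
$$\mathbb E_\xi A_\xi=\mathrm{Id},\qquad \max_\xi\|A_\xi\|\le\Lambda,\qquad \max_\eta|\psi(\eta)|^2\le8D,\qquad M\ge N^2\Lambda .$$
*Then w.h.p. every choice of weights has $\operatorname{fail}\ge N^{-6}/D$. The same holds for $\operatorname{fail}_b$ if $\mathbb E\|Q\|=o(M)$, where*
$$Q:=\sum_\mu g(\xi_\mu)\,\mathbb E_{\nu_{\xi_\mu}}\big[\psi\psi^\top\mathbf 1_{W_{[M]\setminus\{\mu\}}}\big].$$

*Proof.* Put $V_\mu:=\Omega$ for the first claim and $V_\mu:=\Omega\setminus W_{[M]\setminus\{\mu\}}$ for the second. Let $A'_\mu:=g(\xi_\mu)\mathbb E_{\nu_{\xi_\mu}}[\psi\psi^\top\mathbf 1_{V_\mu}]$. By (8), w.h.p. $\sum_\mu A_{\xi_\mu}\succeq\frac M2\mathrm{Id}$. In the second case, Markov's inequality also gives $\|Q\|\le M/6$ w.h.p. So in both cases, w.h.p.
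$$\sum_\mu A'_\mu\succeq\tfrac M3\,\mathrm{Id},\qquad \max_\mu\|A_\mu'\|\le M/N^2.$$

Draw $p:=N^4D$ independent tests $(\mu_j,\eta_j)$, with $\mu_j$ uniform and $\eta_j\sim\nu_{\xi_{\mu_j}}$. Set
$$v_j:=\sqrt{Mg(\xi_{\mu_j})/p}\;\mathbf 1\{\eta_j\in V_{\mu_j}\}\,\psi(\eta_j),$$
and let $U_\mu$ consist of the $v_j$ with $\mu_j=\mu$. Given $\xi_1,\dots,\xi_M$, we have $\mathbb EB_\mu=A'_\mu$ and $|v_j|^2\le8M/N^4$. By (8), the bounds $B\succeq\frac M6\mathrm{Id}$ and $\max_\mu\|B_\mu\|\le6M/N^2$ hold except with conditional probability $De^{-N^4/192}+MD2^{-3N^2/4}=o(1)$.

The labels $\epsilon_\mu$ are independent of the clouds. Theorem 3.1 with $\lambda=36/N^2$ therefore shows that they are separable with overall probability $o(1)$.

Let $\mathcal E$ be the event that some weights have the relevant failure rate below $N^{-6}/D$. On $\mathcal E$, choose such weights as a function of the memories. The probability that some test has $\eta_j\in V_{\mu_j}$ and $T_N(\eta_j,1)\ne\epsilon_{\mu_j}$ is at most $p(N+1)N^{-6}/D\le\frac12$. If no test does and $B$ is invertible, then $P^{-\top}w_N$ is a nonzero separator. Hence $\frac12\mathbb P(\mathcal E)\le o(1)$. □

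### C.3 Proof of Theorem 3.2

Take $\psi(\eta)=\phi(\eta)=(\eta_s)_{s\in\partial_N\mathfrak S}$ and $g=1$. Monomials are orthonormal, so $\mathbb E_\xi A_\xi=\mathrm{Id}$. The matrix $\mathbb E_{\beta_\xi}[\phi\phi^\top]$ has entries $\xi_s\xi_{s'}a^{|s\triangle s'|}$, and hence norm $\lambda_N(\mathfrak S)$. By (7), Proposition C.1 applies with $\Lambda=N^C\lambda_N(\mathfrak S)$. □

## D Proof of Theorem 3.3: The Optimal Tradeoff

### D.1 Properties of the Exponent

Suppose $m>2\sqrt{\rho(1-\rho)}$. The quadratic (2) is positive at $\rho/(1-\rho)$ and negative at the square root of this number. Together with a rearrangement of (2), this gives
$$\frac\rho{1-\rho}<t<\sqrt{\frac{\rho}{1-\rho}},\qquad \frac{1+m}{1+t}-\frac{1-m}{1-t}=\frac{2\rho}t. \tag{9}$$
The identity says that (3) is stationary in $t$. Therefore
$$\partial_\rho(\Gamma+h)=-2\log t,\qquad \partial_m\Gamma=\log\frac{1+t}{1-t}\ge2\rho. \tag{10}$$
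At the boundary $m=2\sqrt{\rho(1-\rho)}$ we have $1+t^2=1/(1-\rho)$ and $1\pm m=(1\pm t)^2/(1+t^2)$. Substituting shows that (3) equals $I(m)$ there, so $\Gamma$ is continuous. Since $I'(m)\ge m$, the function $\Gamma$ is increasing in $m$, with slope at least $2\rho b$ on $[b,a]$.

By (9) and (10), $0<\partial_\rho\Gamma<h'$. Moreover $h'-\partial_\rho\Gamma=-2\log t_+$, where $t_+=\rho/((1-\rho)t)=m+O(\rho)$ is the larger root of (2). Integrating from $\Gamma(0^+,a)=0$ proves (4).

### D.2 Sparse Polynomials Cannot Concentrate on a Ball

**Lemma D.1.** *Let $f$ be a multilinear polynomial on $\{\pm1\}^N$ with at most $e^{Nh(\rho)}$ monomials. For all $x\in\{\pm1\}^N$ and $m\in[0,1)$,*
$$\mathbb E_y\big[f(y)^2\,\mathbf 1\{x\cdot y\ge mN\}\big]\le e^{N(\Gamma(\rho,m)-I(m))}\,\mathbb E_yf(y)^2 .$$

*Proof.* By changing signs, assume $x=(1,\dots,1)$. The claim is trivial unless $m>2\sqrt{\rho(1-\rho)}$. In that case define $q$ by $t^q=\rho/(1-\rho)$, so that $1<q<2$ by (9). Let $\omega(\pm1):=(1\pm m)/(1\pm t)^2$. Since $2t/(1+t^2)\le2\sqrt{\rho(1-\rho)}<m$, we have $\omega(1)\ge\omega(-1)$.

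We first show that for all $c=(c_0,c_1)\in\mathbb R^2$, with $X=(c_0+c_1)^2$ and $Y=(c_0-c_1)^2$,
$$\tfrac12\big(\omega(1)X+\omega(-1)Y\big)\le(1-\rho)^{2/q}\|c\|_q^2. \tag{11}$$
Changing the sign of $c_1$ swaps $X$ and $Y$ and preserves the right side. As $\omega(1)\ge\omega(-1)$, we may assume $X\ge Y$ and $X>0$. Divide by $X$ and put $z=Y/X\in[0,1]$. The left side becomes affine in $z$, while
$$\frac{\|c\|_q^2}X=\frac14\big((1+\sqrt z)^q+(1-\sqrt z)^q\big)^{2/q}=\frac14\Big(2\sum_{j\ge0}\binom q{2j}z^j\Big)^{2/q}.$$
This is convex in $z$, because $\binom q{2j}\ge0$ and $2/q\ge1$. At $c=(1,t)$, both sides of (11) equal $1$, and by (9) both have derivative $2\rho/t$ in $c_1$. The affine function is thus a tangent to the convex one, and (11) follows.

Inequality (11) bounds the norm of a linear map from $\ell_q$ to a weighted $L_2$ space. As $q\le2$, the bound tensorizes by Minkowski's inequality. Applying Hölder's inequality to the coefficient vector $\hat f$ then gives
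$$\mathbb E\Big[f^2\prod_i\omega(y_i)\Big]\le(1-\rho)^{2N/q}\|\hat f\|_q^2\le(1-\rho)^{2N/q}e^{Nh(\rho)(2/q-1)}\,\mathbb Ef^2=t^{-2\rho N}e^{-Nh(\rho)}\,\mathbb Ef^2.$$
Finally, when $\sum_iy_i\ge mN$,
$$\prod_i\omega(y_i)\ge e^{NI(m)}(1+t)^{-(1+m)N}(1-t)^{-(1-m)N}.$$
Dividing by this quantity proves the lemma. □

### D.3 Proof of Theorem 3.3(A)

We may assume $1\le d(N)\le D$, since $d(N)=0$ makes $T_N$ identically zero. Take $\psi=\phi$ and $g=1$ as in Appendix C.3. For a unit vector $w$, view $w\cdot\phi$ as a polynomial in $N$ variables. Lemma D.1 with $x=(\pm\xi,1)$ gives
$$\big\|\mathbb E_\eta[\phi\phi^\top\mathbf 1\{\pm\xi\cdot\eta\ge mN-1\}]\big\|\le2e^{N(\Gamma(\rho,m)-I(m))}. \tag{12}$$
With $m=a$ and (7), this yields $\|A_\xi\|\le\Lambda:=N^CM_*$. Proposition C.1 now proves the claim about $\operatorname{fail}$.

For $\operatorname{fail}_b$, we bound $\mathbb E\|Q\|$ by decoupling. Let $J$ be a uniformly random subset of $[M]$. Pointwise, $\mathbf 1_{W_{[M]\setminus\{\mu\}}}\le4\,\mathbb E_J[\mathbf 1\{\mu\notin J\}\mathbf 1_{W_J}]$. Therefore
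$$Q\preceq4\,\mathbb E_JQ_J,\qquad Q_J:=\sum_{\mu\notin J}\mathbb E_{\nu_{\xi_\mu}}[\phi\phi^\top\mathbf 1_{W_J}].$$
Fix $J$. Given $(\xi_\mu)_{\mu\in J}$, the summands of $Q_J$ are independent and have norm at most $\Lambda$. Each has mean
$$G_J:=\mathbb E_\eta[\phi\phi^\top\mathbf 1_{W_J}]\preceq\sum_{\mu\in J}G_{\{\mu\}}.$$
The matrices $G_{\{\mu\}}$ are independent, with mean $\mathbb P(|\xi\cdot\eta|>bN-1)\,\mathrm{Id}\preceq4e^{-NI(b)}\mathrm{Id}$. By (12) and $\Gamma(\rho,b)\le\Gamma(\rho,a)$, their norms are at most $4\Lambda e^{-NI(b)}$. Two applications of (8) give
$$\mathbb E\|G_J\|\le(8M+4\Lambda N)e^{-NI(b)}\le\frac{12}N,\qquad \mathbb E\|Q_J\|\le\frac{24M}N+\Lambda N\le\frac{25M}N .$$
Thus $\mathbb E\|Q\|=o(M)$, as required. □

### D.4 Proof of Theorem 3.3(B)

For $z\in\{\pm1\}^{N-1}$ with coordinate sum $\sigma$, let $K_i(\sigma):=\sum_{|s|=i}z_s$. With $\sigma_\mu:=\sum_{i\neq n}x_i^{(\mu)}y_i$, Hebb's rule gives $T_n(y)=\operatorname{sign}\sum_\mu x_n^{(\mu)}K_k(\sigma_\mu)$.

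**Lemma D.2.** *If $\sigma\ge aN-1$, then $K_k(\sigma)\ge S:=N^{-C}\sqrt{DM_*}$.*

*Proof.* Let $t_j$ be the smaller root of (2) for the parameters $(j/N,a)$. It increases with $j$, is at most $t_*:=\sqrt{\rho_*/(1-\rho_*)}<1$, and satisfies $aN-(N-j)t_j=j/t_j$. Fix an integer $\ell\ge1/(1-t_*)$. For large $N$ we have $k+\ell\le\rho_*N$.

We show by induction that $K_{i+1}\ge K_i/t_{i+\ell}>0$ for $0\le i<k$. The Krawtchouk recurrence is
$$(i+1)K_{i+1}=\sigma K_i-(N-i)K_{i-1},\qquad K_{-1}=0,\quad K_0=1.$$
With $j=i+\ell$, the induction hypothesis gives $K_{i-1}\le t_jK_i$. Hence
$$(i+1)\frac{K_{i+1}}{K_i}\ge aN-1-(N-i)t_j=\frac j{t_j}-1-\ell t_j\ge\frac{i+1}{t_j},$$
where the last step is equivalent to $\ell(1-t_j)\ge1$.

Thus $\log K_k\ge-\sum_{j=\ell}^{k-1}\log t_j$. Compare this sum with an integral, and use (10) and $\Gamma\le h$:
$$\log K_k\ge\tfrac N2\big(\Gamma(\rho,a)+h(\rho)\big)-Nh(\ell/N).$$
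Since $Nh(\ell/N)=O(\log N)$ and $e^{Nh(\rho)}\ge D$, the lemma follows. □

We now control the crosstalk. Let $0\le\sigma\le bN+1$ and $m=(\sigma+1)/N$. For uniform $y$, the event that $\sum_{i<N}y_i=\sigma$ and $y_N=1$ has probability at least $e^{-NI(m)}/(2N+2)$. The polynomial $K_k$ has at most $D$ monomials, and $\mathbb EK_k^2\le D$. Lemma D.1 and the slope bound of Appendix D.1 give
$$K_k(\sigma)^2\le(2N+2)De^{N\Gamma(\rho,m)}\le(2N+2)DM_*e^{-ck}.$$
Since $k\gg\log N$ and $|K_k|$ is even, we get $|K_k(\sigma)|\le S/N^2$ whenever $|\sigma|\le bN+1$.

For fixed $n$ and $y$, consider
$$Z_n(y):=\sum_\mu x_n^{(\mu)}K_k(\sigma_\mu)\mathbf 1\{|\sigma_\mu|\le bN+1\}.$$
Its terms are independent, centered and bounded by $S/N^2$. Its variance is at most $MD\le S^2/N^2$, provided the constant in the theorem is large enough. Bernstein's inequality gives $\mathbb P(|Z_n(y)|\ge S)\le2e^{-3N^2/8}$. So w.h.p. $|Z_n(y)|<S$ for all $N2^N$ pairs $(n,y)$.

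If $y$ is a clear cue for $x^{(\mu)}$, the field at neuron $n$ equals $x_n^{(\mu)}K_k(\sigma_\mu)+Z_n(y)$, with $\sigma_\mu\ge aN-1$. By Lemma D.2, its sign is $x_n^{(\mu)}$. □

### D.5 Proof of Corollary 3.1

For (A), apply Theorem 3.3 with $k/N$ slightly below and slightly above $\rho$. Use the strict monotonicity of $\Gamma(\cdot,a)$, together with $d(n)\le|\mathfrak S|$ and $\binom N{k+1}\le N\binom Nk$.

For (B), first let $R<\frac12I(1-2\theta)$. For some $\varepsilon>0$, a union bound shows that w.h.p. $|x^{(\mu)}\cdot x^{(\mu')}|\le(1-2\theta-\varepsilon)N$ for all $\mu\ne\mu'$. Every cue is then clear for any $b\in[a-\varepsilon,a)$, so $\operatorname{fail}=\operatorname{fail}_b$ and (A) applies.

Now let $R>\frac12I(1-2\theta)$. The events that two given memories are at distance exactly $2r$ are pairwise independent, and each has probability $e^{-NI(1-2\theta)+O(\log N)}$. By Chebyshev's inequality one of them occurs w.h.p. Two distinct memories then share a cue. □

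## E Proof of Theorem 3.4: Arbitrary Features

Arbitrary features can concentrate on particular balls, so Lemma D.1 has no direct analogue. We first bound the concentration on an average ball. We then use a fixed-point argument to discard the exceptional balls while preserving isotropy.

### E.1 Smoothing a Matrix-Valued Function

Write $\|\cdot\|_p$ for Schatten norms. For a matrix-valued function $F$ on $\Omega$, let $\hat F(s):=\mathbb E_\eta[\eta_sF(\eta)]$. By [2, Theorem 1], for $\gamma\in[0,1]$,
$$\sum_s\gamma^{|s|}\|\hat F(s)\|_{1+\gamma}^2\le\big(\mathbb E\|F\|_{1+\gamma}^{1+\gamma}\big)^{2/(1+\gamma)}. \tag{13}$$
Set $j:=k$ in case (A) and $j:=(2-\varepsilon)k$ in case (B).

**Lemma E.1.** *Suppose $\psi:\Omega\to\mathbb R^D$ satisfies $|\psi|^2\le8D$ and $\mathbb E_\eta[\psi\psi^\top]\preceq4\,\mathrm{Id}$. Then $H_\xi:=\mathbb E_{\nu_\xi}[\psi\psi^\top]$ satisfies $\mathbb E_\xi\|H_\xi\|\le\Lambda:=N^CDa^j$.*

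*Proof.* Put $F=\psi\psi^\top$. By (7), $0\preceq H_\xi\preceq N^C\sum_sa^{|s|}\hat F(s)\xi_s$. Parseval's identity gives
$$\mathbb E\|H_\xi\|^2\le N^{2C}\sum_sa^{2|s|}\|\hat F(s)\|_2^2 .$$
The terms with $|s|>j$ sum to at most $64D^2a^{2j}$. For the other terms we use $\|\hat F(s)\|\le4$, which follows from $-\mathbb EF\preceq\hat F(s)\preceq\mathbb EF$.

In case (A), we have $\|\hat F(s)\|_2^2\le16D$. The sequence $\binom Nia^{2i}$ increases for $i\le k$, because $\rho_*\le a^2/2$. So the terms with $|s|\le k$ sum to at most $16(k+1)D^2a^{2k}$.

In case (B), let $\gamma=\varepsilon/6$, and choose $\rho_0\le\min(\rho_*,\frac14)$ with $\rho_0^{2\gamma}\le\gamma a^4$. By concavity of $h$, the number of sets with $|s|\le j$ is at most $e^{Nh(j/N)}\le((N+1)D)^{2-6\gamma}$. Also
$$\|\hat F(s)\|_2^2\le4\|\hat F(s)\|_1\le4D^\gamma\|\hat F(s)\|_{1+\gamma}.$$
The Cauchy–Schwarz inequality and (13) give
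$$\sum_{|s|\le j}\|\hat F(s)\|_2^2\le4D^\gamma\,((N+1)D)^{1-3\gamma}\,\gamma^{-k}\,8D\le32(N+1)D^2a^{4k}.$$
The last step uses $D\ge(N/k)^k\ge\rho_0^{-k}$. Since $a^{4k}\le a^{2j}$, the lemma follows. □

### E.2 Proof of Theorem 3.4

**General position.** The readouts $w\cdot\phi_N$ have finitely many sign patterns. Choose one weight vector for each. A small enough perturbation of $\phi_N$ preserves all their nonzero signs, and zero outputs are errors in any case. We may therefore assume that any $D$ of the vectors $\phi(\eta)$ are linearly independent.

**Radial isotropy.** We use the following form of Tyler's theorem ([24]; see [10, Sections 4.2 and 6.1]). Let $\pi$ be a probability measure on $\mathbb R^D\setminus\{0\}$ with $\pi(V)<\dim(V)/D$ for every proper nonzero subspace $V$. Then there is a unique positive definite $\Sigma$ of determinant one such that the unit vectors $u=\Sigma^{-1/2}v/|\Sigma^{-1/2}v|$, with $v\sim\pi$, satisfy $\mathbb E[uu^\top]=\mathrm{Id}/D$. Moreover, $\Sigma$ is weakly continuous in $\pi$. By general position, the hypothesis holds for any measure on the vectors $\phi(\eta)$ whose atoms are all smaller than $1/D$.

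**The fixed point.** Let $\mathcal K$ be the compact convex set of functions $g:\Omega\to[0,1]$ with $\mathbb Eg\ge\frac12$. For $g\in\mathcal K$, define
$$\bar g(\eta):=\mathbb E_{\xi\sim\nu_\eta}g(\xi),\qquad\kappa:=(\bar g-\tfrac14)_+,\qquad Z:=\mathbb E[\kappa\bar g].$$
Jensen's inequality gives $Z\ge\frac18$. Give $\phi(\eta)$ the mass $\kappa(\eta)\bar g(\eta)/(Z|\Omega|)$. For large $N$ this is at most $8/|\Omega|<1/D$. Let $u_\eta$ be the unit vectors supplied by Tyler's theorem, and put
$$\psi(\eta):=\sqrt{D\kappa(\eta)/Z}\;u_\eta .$$
Then $|\psi|^2\le8D$ and $\mathbb E[\bar g\psi\psi^\top]=\mathrm{Id}$. Since $\bar g\ge\frac14$ wherever $\psi\neq0$, we also have $\mathbb E[\psi\psi^\top]\preceq4\,\mathrm{Id}$. So Lemma E.1 applies, and the function
$$g'(\xi):=\Big(1-\frac{\|H_\xi\|}{2\Lambda}\Big)_+$$
belongs to $\mathcal K$. The map $g\mapsto g'$ is continuous. By Brouwer's theorem it has a fixed point $g$, which depends only on the features.

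For this $g$, the matrices $A_\xi=g(\xi)H_\xi$ satisfy $\|A_\xi\|\le\Lambda$ for every $\xi$. Since $\nu_\xi(\eta)=\nu_\eta(\xi)$, they also satisfy $\mathbb E_\xi A_\xi=\mathbb E[\bar g\psi\psi^\top]=\mathrm{Id}$. Proposition C.1 therefore applies as soon as $M\ge N^2\Lambda$, which proves both parts of the theorem. □
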